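# Watched literals beyond clauses: On unit propagation for regular Boolean constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Drabent derived the two-watched-literal SAT solver of Howe and King from a logic program that scans a list of literals. We determine how far such a construction extends when the scan is an arbitrary finite automaton over truth values. We consider deterministic programs with block declarations that perform full unit propagation and bind the variables of the list only to truth values.

There are exactly two cases. Suppose that the constraint can force only boundedly many literals, apart from those with the same value in all solutions. Then one delayed atom, watching boundedly many variables, suffices, with $O(n\log n)$ resolution steps per branch for a list of length $n$. Otherwise every such program needs $\Omega(n)$ delayed atoms, for infinitely many $n$.

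In the first case, $2^{O(q^2)}$ watches suffice for a deterministic automaton with $q$ states, and $2^{\Omega(q)}$ may be necessary. Deciding which case holds is PSPACE-complete. Without regularity the criterion fails: a constraint may, like a clause, never force two literals, and still need linearly many watches.

## 1 Introduction

This paper has two aims: 1. to find exactly which regular Boolean constraints can be propagated with a bounded number of watched literals, and 2. to bound from below the number of watches needed, whatever logic program is chosen.

Our starting point is the construction by Drabent (2018) of the SAT solver of Howe and King (2012). It begins with a procedure that searches a list for a true literal. This is refined into a procedure with two logically redundant rules, one for each watched literal. A block declaration delays the call until a watched variable is bound, and pruning chooses the matching rule. So a clause of any length costs one delayed atom and two watches.

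The initial procedure is essentially a two-state automaton. We replace it by an arbitrary one, and ask whether the refinement remains possible, with some constant in place of two. The property of clauses that matters turns out to be that a clause forces at most one literal. For regular constraints, boundedly many forced literals mean boundedly many watches. Otherwise linearly many watches are needed (Theorem 3, which states the exact assumptions). The main step is an inequality between the two quantities for decision diagrams of bounded width.

**Related work.** Two watched literals per clause come from Chaff (Moskewicz et al. 2001). The technique has been carried over to Boolean sums, element and table constraints (Gent et al. 2006), and to disjunctions of constraints (Jefferson et al. 2010). Short supports (Nightingale et al. 2013) serve a similar purpose. Caldwell et al. (2017) derive such propagators from constructive proofs.

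The closest work is that of Cohen et al. (2016). They study sets of literals whose presence guarantees that no propagation is due, and show that the size needed varies widely between constraints. Our watch sets are this notion, with variables in place of literals. General propagators for regular constraints (Pesant 2004; Quimper and Walsh 2006) react to every variable. We know of no earlier classification of regular constraints by their number of watches, and of no general upper bound on that number in terms of width and forced literals.

**Preliminaries.** For logic programming we follow Apt (1997), and call program clauses *rules*. A variable of a rule is *local* if it is absent from the head. A term without repeated variables is *linear*.

*Control* consists of a selection rule obeying block declarations, and of pruning, which picks the rules to be tried for the selected atom. A block declaration marks some argument positions with `-`, and delays an atom while all the marked arguments are variables. A delayed atom *watches* the variables that are its marked arguments. It remains delayed as long as none of them is bound.

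A *literal* is a term `Pol-Var`, where `Pol` is `true` or `false`. Its value is 1 if `Var` equals `Pol`, and 0 if `Var` is the other truth value. It is unassigned if `Var` is a variable. For $L\subseteq\{0,1\}^*$ we write $L_n=L\cap\{0,1\}^n$. DFA means complete deterministic finite automaton. We use the theorem that word languages definable in monadic second-order logic (MSO) are exactly the regular ones (Büchi 1960).

**Outline of the paper.** Section 2 defines propagators, states the dichotomy and introduces watch sets. Section 3 treats constraints of bounded width, and Section 4 regular ones. Section 5 constructs the program and completes the proof of the dichotomy. Section 6 contains the remaining lower bounds, and Section 7 discusses what is left open.

## 2 Propagators and watch sets

This section makes the problem precise, and reduces its lower bounds to a question that does not mention programs.

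### 2.1 The notions

**Constraints.** A *constraint* is a set $f\subseteq\{0,1\}^X$, where $X$ is a finite, linearly ordered set of *positions*. Its elements are *solutions*. An *assignment* $\rho$ is a partial function from $X$ to $\{0,1\}$; positions outside its domain are *free*. Fixing the values of $\rho$ gives the *restriction* $f|\rho$, a constraint on the free positions.

An assignment is *consistent* if some solution extends it, and is a *nogood* otherwise. A consistent $\rho$ *forces* a free position if all solutions extending $\rho$ agree there. It is *stable* if it forces no position. Adding all forced values to a consistent assignment gives its *closure*, which is stable.

A constraint is *reduced* if the empty assignment is stable. The *core* of a nonempty constraint is its restriction by the closure of the empty assignment. The core is reduced.

**Definition 1.** The **forcing number** $a(f)$ of a nonempty constraint is the largest number of positions forced by one assignment. For a language $L$, let $a_L(n)$ be the forcing number of the core of $L_n$, or 0 if $L_n$ is empty.

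Say that a solution $x$ *pins* $Y\subseteq X$ if no other solution agrees with $x$ outside $Y$. Then the values of $x$ outside $Y$ force all of $Y$. Conversely, the set forced by $\rho$ is pinned by any solution extending $\rho$. So $a(f)$ is the largest size of a pinned set, that is, of a conjunction of literals that is a restriction of $f$. Restriction does not increase it.

**Programs.** A language $L$ is to be implemented by a predicate $con$. As in Drabent's construction, the specification is approximate. For a ground list $s$ of literals, $con(s)$ must be an answer iff the values of $s$ form a word of $L$. Nothing is required for other ground terms.

A *run* starts from a query $con(s)$, where $s$ is a list of $n$ literals with distinct variables. It consists of resolution steps permitted by the control, interleaved with *external steps*. An external step binds a still unbound variable of $s$ to a truth value; it stands for the work of the generator or of other constraints. The current instance of $s$ determines the *current assignment*. A query is *quiescent* if all its atoms, possibly none, are delayed.

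**Definition 2.** A definite program with control is a **propagator** for $L$ if every run satisfies the following.

1. The run is finite, and each selected atom has at most one resolvent after pruning.
2. The variables of $s$ that are not bound to truth values remain distinct variables.
3. If the values given by the external steps extend to some $x\in L_n$, then the run does not fail, and $x$ extends the current assignment.
4. Whenever the query is quiescent, the current assignment is stable.

The procedure for clauses in the solver of Howe and King is a propagator for the language of words containing a 1. Local variables and arbitrary pruning are permitted by the definition.

**Theorem 3 (dichotomy).** *Let $L\subseteq\{0,1\}^*$ be accepted by a DFA with $q$ states.*

*(a) If $a_L$ is bounded, then $L$ has a propagator whose queries contain at most one atom, which watches at most $2^{O(q^2)}$ variables. Each run takes $O(n\log n)$ steps, with a constant depending on $L$. The underlying logic program meets the specification, has linear heads, and has no local variables.*

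*(b) If $a_L$ is unbounded, then there are $\varepsilon>0$ and an infinite arithmetic progression of lengths $n$ for which every propagator for $L$ reaches a quiescent query watching at least $\varepsilon n$ variables. That query has $\Omega(n)$ delayed atoms.*

Case (a) includes clauses, parity, "at least $r$ ones" for fixed $r$, and "contains $u$ as a factor" for fixed $u$. Case (b) includes "at most one 1" and "no two adjacent ones".

### 2.2 Reasoning about watch sets

**Definition 4.** A **watch set** for a stable assignment $\rho$ is a set $W$ of free positions such that every extension of $\rho$ leaving $W$ free is stable. The **watch number** $w(f)$ is the least $k$ such that every stable assignment has a watch set of size at most $k$. We write $w_L(n)=w(L_n)$.

Every stable assignment extends the closure of the empty one. So a constraint and its core have the same watch number.

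**Lemma 5.** *If $L_n\neq\emptyset$, then every propagator for $L$ reaches, on a list of length $n$, a quiescent query watching at least $w_L(n)$ variables.*

*Proof.* Take a stable $\rho$ whose smallest watch set has size $w_L(n)$. Impose it by external steps, and then perform resolution steps as long as possible. By conditions 1 and 3, a quiescent query is reached. Every solution extending $\rho$ extends the current assignment, so the latter is still $\rho$.

Let $W$ be the set of positions of the watched variables. By condition 2, any extension of $\rho$ leaving $W$ free can be imposed by external steps without waking an atom. By condition 4, this extension is stable. Thus $W$ is a watch set for $\rho$. ∎

**Lemma 6.** *A set $W$ of free positions is a watch set for a stable $\rho$ iff it contains at least two positions of every nogood of $f|\rho$.*

*Proof.* Suppose that a nogood has at most one position in $W$, and delete that position if there is one. The result leaves $W$ free, and either is a nogood or forces the deleted position.

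Conversely, take an assignment of $f|\rho$ that leaves $W$ free and is not stable. Either it is a nogood, or it becomes one when a forced position gets the wrong value. This nogood has at most one position in $W$. ∎

**Lemma 7.** *Let $x$ pin $Y$ in $f$, and let $Z$ be disjoint from $Y$. If the assignment obtained from $x$ by freeing $Y\cup Z$ is stable, then $|Y|\le |Z|\cdot w(f)$.*

*Proof.* Start from this assignment. While some $z\in Z$ is free, give it the value $x_z$ and take the closure. There are at most $|Z|$ steps, and all the resulting assignments are stable and agree with $x$. The last one is defined outside $Y$, so $x$ is its only solution. Being stable, it equals $x$.

Hence every $y\in Y$ is forced in some step, say the one assigning $z$ after a stable $\rho$. Then $\{z\mapsto x_z,\ y\mapsto 1-x_y\}$ is a nogood of $f|\rho$. By Lemma 6, $y$ belongs to every watch set for $\rho$. So each step forces at most $w(f)$ positions. ∎

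## 3 Constraints of bounded width

We now bound the watch number by the forcing number. Section 6.2 shows that some assumption on the constraint is needed for this.

A *residual* of $f$ at $t$ is a restriction by an assignment to exactly the first $t$ positions. The *width* of $f$ is the largest number of distinct nonempty residuals at one $t$. Restriction does not increase width, since at each cut the residuals of $f|\rho$ are obtained from residuals of $f$ by one fixed restriction. If $L$ has a DFA with $q$ states, then $L_n$ has width at most $q$.

A *guard* of $f$ is a set of positions meeting the domain of every nogood. Equivalently, any values outside the guard can be completed to a solution. Put $\kappa_q=2^{q(q+1)}$.

**Theorem 8 (small guards).** *Every nonempty constraint $f$ of width at most $q$ has a guard of size at most $\kappa_q\,a(f)$.*

Before proving the theorem we draw the consequence needed later.

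**Corollary 9.** *If $f$ is reduced and has width at most $q$, then*
$$\sqrt{a(f)}\ \le\ w(f)\ \le\ 3\,\kappa_q^2\,a(f)^2 .$$

*Proof.* Let $x$ pin $Y$, and let $W$ be a smallest watch set for the empty assignment. Lemma 7 applies with $Z=W\setminus Y$, and gives $|Y|\le w(f)^2$.

For the second inequality put $t=\kappa_q a(f)$, and let $g=f|\rho$ with $\rho$ stable. Take a guard $G$ of $g$. For each $y\in G$ and $b\in\{0,1\}$ take a guard $G_{y,b}$ of the nonempty constraint $g|\{y\mapsto b\}$. By Theorem 8 each can have size at most $t$, so their union has size at most $t+2t^2\le 3t^2$.

A nogood $\nu$ of $g$ has a position $y\in G$. The rest of $\nu$ is a nogood of $g|\{y\mapsto\nu(y)\}$, so it has a position in $G_{y,\nu(y)}$. By Lemma 6 the union is a watch set. ∎

*Proof (of Theorem 8).* Let the positions be $1,\dots,n$. We use the decision diagram of $f$. Its layer $V_t$, for $0\le t\le n$, consists of the nonempty residuals at $t$. An edge labelled $b$ fixes the next position to $b$, and is present when the result is nonempty. Layers $V_0$ and $V_n$ have one node each, and every node lies on a path between them. The solutions are the labels of such paths.

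The proof is by induction on $q$. For $q=1$ the constraint is a Cartesian product. The positions forced by the empty assignment form a guard, and there are $a(f)$ of them.

Let $q\ge2$. For a node $v$ and a set $F$ of nodes of one later layer, let $[v,F]$ be the constraint, on the positions in between, formed by the labels of paths from $v$ to $F$. For $v\in V_s$ with $s<n$, let $T(v)$ be the least $t>s$ such that $v$ reaches every node of $V_t$. This exists because $|V_n|=1$. The node $v$ also reaches every node of all later layers.

Each nonempty residual of $[v,F]$ is determined by a node reachable from $v$, and at either end there is at most one such residual. Therefore:

> (∗) If $v$ reaches only a proper subset of each layer strictly between its own and that of $F$, then $[v,F]$ has width at most $q-1$.

Define $t_0=0$ and $t_{i+1}=\max\{T(v)\mid v\in V_{t_i}\}$, until $n$ is reached. *Block* $i$ consists of the positions $t_i+1,\dots,t_{i+1}$. Every node of $V_{t_i}$ reaches every node of $V_{t_{i+1}}$. Put
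$$g_v=[v,V_{t_{i+1}}]\quad(v\in V_{t_i}),\qquad a_i=\max_{v\in V_{t_i}}a(g_v).$$

*Step 1: the union of guards of all the $g_v$ is a guard of $f$.* Given values outside the union, build a path block by block. On arriving at $v\in V_{t_i}$, use the guard of $g_v$ to cross block $i$.

*Step 2: $\sum_i a_i\le 2a(f)$.* Let $I$ consist of the even block indices, or of the odd ones. For $i\in I$ choose $v_i\in V_{t_i}$ and a solution $x_i$ of $g_{v_i}$ pinning a set $Y_i$ of size $a_i$. Each other block can be crossed between any two prescribed nodes. So $f$ has a solution $x$ whose path visits every $v_i$ and continues from it by $x_i$.

Suppose that another solution agrees with $x$ outside $\bigcup_{i\in I}Y_i$. The first block where they differ is some $i\in I$, and both paths enter it at $v_i$. This contradicts that $x_i$ pins $Y_i$. So $\sum_{i\in I}a_i\le a(f)$ for both choices of $I$.

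*Step 3: each $g_v$ has a guard of size at most $2^q\kappa_{q-1}a(g_v)$.* Let $v\in V_{t_i}$, $e=t_{i+1}$ and $s=T(v)$. If $s=e$, the claim follows from (∗) and the inductive assumption.

Otherwise choose $u\in V_{t_i}$ with $T(u)=e$, and a node $y\in V_s$ reachable from $u$. Put $h=[y,V_e]$. Everything reachable from $y$ is reachable from $u$, so $h$ has width at most $q-1$ by (∗). Since $v$ reaches $y$, the constraint $h$ is a nonempty restriction of $g_v$.

For a solution $z$ of $h$, let $F_z$ be the set of nodes of $V_s$ from which $z$ labels a path. Then $y\in F_z$, so there are at most $2^{q-1}$ different sets $F_z$. The constraint $[v,F_z]$ equals $g_v|z$. It is nonempty, and has width at most $q-1$ by (∗).

By the inductive assumption, $h$ and each $[v,F_z]$ have guards of size at most $\kappa_{q-1}a(g_v)$. Their union is a guard of $g_v$. Indeed, given values outside it, first complete the positions after $s$ to a solution $z$ of $h$. Then complete the earlier ones to a solution of $[v,F_z]$. The union involves at most $2^{q-1}+1\le2^q$ guards.

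The three steps give a guard of $f$ of size at most
$$\sum_i q\,2^q\kappa_{q-1}a_i\ \le\ 2q\,2^q\kappa_{q-1}\,a(f)\ \le\ 4^q\kappa_{q-1}\,a(f)\ =\ \kappa_q\,a(f).\qquad ∎$$

## 4 Regular constraints

For a regular language, Corollary 9 shows that $w_L$ is bounded iff $a_L$ is. Here two applications of pumping exclude sublinear unbounded growth.

**Proposition 10.** *Let $L$ have a DFA with $q$ states. If $a_L$ is bounded, then $a_L(n)<q8^q$ and $w_L(n)\le 2^{O(q^2)}$ for all $n$. Otherwise $w_L(n)\ge\varepsilon n$ for some $\varepsilon>0$ and all $n$ in an infinite arithmetic progression.*

*Proof.* Consider binary words $x$ in which each position is marked as *fixed*, *ordinary*, or a *hole*. Call such a marked word of length $n$ *valid* if $x\in L$, the fixed positions are exactly those forced in $L_n$ by the empty assignment, and $x$ pins the set of holes. For $L_n\neq\emptyset$, the largest number of holes in a valid word of length $n$ is $a_L(n)$.

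Valid words are accepted by a nondeterministic automaton with $q8^q$ states. After $t$ letters it holds:

- the state $p_t$ of the DFA on the prefix of $x$;
- the set $D_t$ of states reached by words differing from this prefix at one or more holes, and nowhere else;
- the set $A_t$ of states reached by all words of length $t$;
- the set $B_t$ of states from which some word of length $n-t$ is accepted.

The first three components are updated deterministically. The last is guessed, and verified by checking that $B_{t-1}$ is the set of predecessors of $B_t$, and that $B_n$ is the set of accepting states. Position $t$ must be marked fixed iff exactly one letter leads from $A_{t-1}$ into $B_t$. At the end, $p_n$ must be accepting and $D_n$ must contain no accepting state.

If $a_L(n)<q8^q$ for all $n$, then Corollary 9, applied to the cores, gives $w_L(n)\le 3\kappa_q^2q^264^q=2^{O(q^2)}$.

Otherwise some accepting computation repeats a state with a hole in between. Thus there are marked words $U,V,U'$ such that $V$ contains a hole and $UV^NU'$ is valid for every $N$. In particular $a_L$ is unbounded. Let $n_N$ be the length of $UV^NU'$.

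Write assignments as words over $\{0,1,*\}$. Stability is MSO-definable, since its definition quantifies only over positions and assignments, and refers to membership in $L$. So the stable assignments are accepted by some DFA, say with $\ell$ states.

If $N<(\ell+1)(w_L(n_N)+1)$ for every $N$, we have the linear bound. Otherwise fix an $N$ violating this inequality. Let $W$ be a smallest watch set for the closure of the empty assignment in $L_{n_N}$. At most $|W|\le w_L(n_N)$ copies of $V$ meet $W$, so some $\ell$ consecutive copies avoid it.

Take the binary word underlying $UV^NU'$, and free its holes and the positions of $W$. No fixed position is freed, and $W$ is free, so this assignment is stable. On reading it, the DFA for stability repeats a state at the boundaries of the $\ell$ copies, say $d\ge1$ copies apart. Inserting $Md$ further copies there gives a stable assignment, for every $M\ge0$.

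The new assignment comes from the valid word $UV^{N+Md}U'$ by freeing its holes and at most $|W|$ other positions. By Lemma 7,
$$N+Md\ \le\ |W|\cdot w_L(n_{N+Md}).$$
As $W$ does not depend on $M$, this is the required bound. ∎

Together with Lemma 5, this proves part (b) of Theorem 3.

## 5 The program with control

Part (a) follows from Proposition 10 and the construction below. It has the shape of Drabent's final program, with $k$ redundant rules in place of two.

**Proposition 11.** *Let $L$ be regular, $k\ge1$, and $w_L(n)\le k$ for all $n$. Then $L$ has a propagator whose queries have at most one atom, watching at most $k$ variables, and whose runs take $O(n\log n)$ steps. Its logic program meets the specification, has linear heads, and has no local variables.*

The rest of this section is the proof. The empty list is handled separately, by success or failure according to $L$.

**The algorithm.** The program keeps a balanced binary tree with a leaf for each literal. A leaf holds the literal and its *recorded* value, initially $*$. The recorded values form an assignment $\rho$, which the current assignment always extends. A *round* does one of the following.

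1. If $\rho$ is a nogood, it fails.
2. If $\rho$ forces a position, it binds the variable there accordingly and records the value. It fails if the variable already has the other value.
3. If $\rho$ is stable, it finds a watch set $W$ of size at most $k$. If $W$ is empty, it succeeds. Otherwise it waits until a variable at some position of $W$ is bound, and records the value of that literal.

Each round but the last records a new position, so there are at most $n+1$ rounds.

**The cost of a round.** We use the standard way of maintaining a regular property in a balanced tree (see Balmin et al. 2004). A *report* is the word $\rho$ with marks added: either one forced position is marked with its value, or $\rho$ is stable and a watch set of size at most $k$ is marked. An assignment has a report iff it is consistent. Reports are MSO-definable, so they are accepted by a DFA.

Each tree node stores the set of triples $(r,r',j)$, $j\le k$, such that its segment of $\rho$, with some $j$ marks added, takes this DFA from $r$ to $r'$. There are finitely many such sets, and that of a node is determined by those of its children. So the tree is built in $O(n\log n)$ steps, and updated in $O(\log n)$.

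The root tells whether a report exists. To find one, descend from the root, splitting a triple between the two children and skipping subtrees with $j=0$. This takes $O(k\log n)$ steps.

**The logic program.** These tree operations form a first-order functional program, defined by linear, non-overlapping patterns. It moves the `Var` components of literals around, but never inspects them. Making its stack of pending calls explicit (Reynolds 1972) turns it, with constant overhead, into finitely many rules $run(t)\gets run(t')$. Here $t$ is linear and contains all the variables of $t'$. We add the rules

```
con(Ls) ← run(start(Ls)).
run(done).
run(force(true,true,K))   ← run(K).
run(force(false,false,K)) ← run(K).
run(watch(V1,…,Vk,K1,…,Kk)) ← wait(V1,…,Vk,K1,…,Kk).
wait(V1,…,Vk,K1,…,Kk) ← got(Vj,Kj).        (j = 1,…,k)
got(true,K)  ← run(resume(true,K)).
got(false,K) ← run(resume(false,K)).
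```

In case 1 the computation enters a state for which there is no rule. In case 2 it enters `force(Var,Val,K)`, where `Val` is the required truth value, and `K` is the state that records the literal's value and starts the next round.

In case 3 it enters `done` or `watch(…)`. In the latter, `V1`,…,`Vk` are the variables at the positions of $W$, repeated if necessary. The term `Kj` holds the tree and the address of the leaf of `Vj`. A `resume` state records the value there and starts the next round.

**Adding control.** We declare

```
:- block wait(-,…,-,?,…,?).
```

with the first $k$ positions marked. Of the rules for `wait`, pruning keeps the one with the least $j$ such that `nonvar(Vj)` holds.

Conditions 1 and 2 of Definition 2 now hold: `got` is called only with a truth value, and the variables of the list are instantiated only by `force` and by external steps. Condition 3 follows by induction on the run. If a solution $x$ extends the current assignment, then $\rho$ is consistent and each forced value agrees with $x$. For condition 4, a quiescent query is empty or is a delayed `wait`. In both cases the current assignment extends $\rho$ and leaves its watch set free.

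**Correctness and completeness.** Now drop the control, and let $s$ be a ground list of literals with value $x$. Whichever rules for `wait` are used, a derivation from $con(s)$ performs rounds in which $x$ extends $\rho$. So it is finite, and it cannot fail when $x\in L$. If it succeeds, then $\rho$ has an empty watch set, and hence $x\in L$. Thus the logic program meets the specification. ∎

**Remarks.** The last argument shows that any one of the $k$ rules for `wait` is logically sufficient, as is either of Drabent's two. The absence of local variables is the condition that his non-floundering theorem places on the test part of a program. Linear heads make the occur-check unnecessary.

## 6 Limits of the construction

This section shows that, in case (a), the number of watches can be exponential in the size of the automaton, and that the case is hard to recognize. It then shows the limits of Corollary 9.

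### 6.1 The number of watches, and deciding the dichotomy

Both results use automata over five letters, coded in binary as
$$\mathtt A=0000,\quad \mathtt B=0001,\quad \mathtt C=0110,\quad \mathtt D=1010,\quad \mathtt E=1100 .$$
Only $\mathtt A$ and $\mathtt B$ are at Hamming distance 1.

Let $\mathcal M$ be a DFA over these letters, with a non-initial accepting sink $\top$. Let $L(\mathcal M)$ consist of the codes of accepted words, together with all binary words that are not codes. It has a DFA with $O(|\mathcal M|)$ states. Each $L(\mathcal M)_n$ with $n>0$ is reduced, as any single value extends to a word that is not a code.

**Lemma 12.** *Let $x\in L(\mathcal M)$ pin $Y$. Let $x'$ be the longest prefix of $x$ that is a code and does not lead $\mathcal M$ to $\top$. Then at most four positions of $Y$ lie outside $x'$. Each of the others is the last bit of a letter $\mathtt A$ or $\mathtt B$. No word obtained from $x'$ by changing positions of $Y$ leads to $\top$.*

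*Proof.* If more than four bits follow $x'$, then the first four of them ensure acceptance, whatever comes later. Flipping one position of $Y$ gives a rejected word, hence a code; this proves the second claim. A changed prefix leading to $\top$ would give another solution agreeing with $x$ outside $Y$. ∎

We call the letters of $x'$ containing a position of $Y$ its *choice letters*. The *variants* of $x'$ are obtained by setting these to $\mathtt A$ or $\mathtt B$ in all possible ways. They include $x'$ itself.

**Theorem 13 (exponentially many watches).** *For every $m\ge2$ there is a language $L$, accepted by a DFA with $O(m)$ states, such that $a_L$ is bounded and every propagator for $L$ watches at least $2^{m-1}$ variables in some quiescent query.*

*Proof.* We make the set of states reached by the variants act as a binary counter. For $0\le i\le m-2$, let *phase* $i$ be the word $\mathtt A\,\mathtt C^i\,\mathtt D\,\mathtt E^{m-1-i}$.

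The automaton $\mathcal M$ has $O(m)$ *checking states*, which verify that the input is a prefix of a sequence of phases. They count the letters of a phase and remember whether $\mathtt D$ has occurred. The initial state $\iota$ is the checking state between phases. There are also states $0,\dots,m-1$, called *cells*. The letter $\mathtt B$ takes $\iota$ to cell 0. Any other unexpected letter takes a checking state to $\top$. On cells:

- $\mathtt A$ and $\mathtt B$ act as the identity;
- $\mathtt C$ takes $j$ to $\max(j-1,0)$;
- $\mathtt D$ acts like $\mathtt C$, except that it takes 1 to $\top$;
- $\mathtt E$ takes $j$ to $j-1 \bmod m$.

The cells are the only rejecting states. Let $L=L(\mathcal M)$. Direct calculation shows that phase $i$ takes cells $0,\dots,i$ to $i+1$, takes cell $i+1$ to $\top$, and fixes the other cells. With its first letter replaced by $\mathtt B$, it acts the same on cells, and takes $\iota$ to cell $i+1$.

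*The forcing number is bounded.* Consider $x'$ from Lemma 12. No choice letter is read in a cell, since changing it would not affect acceptance. In checking states the automaton reads some complete phases, possibly followed by an incomplete phase or by $\mathtt B$. So all choice letters but at most one begin these complete phases.

After each of them let $R$ be the set of cells reached by the variants, and give it weight $\sum_{j\in R}2^j<2^m$. Phase $i$ can occur only when $i+1\notin R$, because no variant reaches $\top$. It either leaves $R$ unchanged, or replaces $R\cap\{0,\dots,i\}$ by $\{i+1\}$. The latter increases the weight, and always happens when the phase begins with a choice letter. Hence $a_L(n)\le 2^m+4$.

*The watch number is large.* Form a sequence of $M=2^{m-1}-1$ phases, treating the first letter of each as a choice letter. Each time, choose $i$ so that $i+1$ is the least positive cell outside $R$. The weight then runs through $0,2,4,\dots,2^m-2$, so this is possible. The sequence itself ends in $\iota$, and every other variant ends in a cell.

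Append the letter $\mathtt A$. Free the first bit $z$ of this letter, and the last bits $y_1,\dots,y_M$ of the choice letters. For $z=1$ the word is not a code, so all values of the $y_j$ give solutions. For $z=0$ the only solution has all $y_j=0$. The assignment is therefore stable, and each $\{z\mapsto0,\ y_j\mapsto1\}$ is a nogood of its restriction. By Lemma 6 a watch set contains all $M+1$ free positions. Lemma 5 completes the proof. ∎

**Theorem 14 (deciding the dichotomy).** *Given a DFA over $\{0,1\}$, it is PSPACE-complete to decide which case of Theorem 3 holds.*

*Proof.* Case (b) holds iff the automaton for valid words, from Proposition 10, has a cycle reading a hole on some path from an initial to an accepting state. Its states have polynomial size. So this is decidable in nondeterministic polynomial space, which equals PSPACE.

For hardness we use the PSPACE-complete problem whether DFAs $\mathcal A_0,\dots,\mathcal A_{r-1}$ accept a common word (Kozen 1977). By binary coding we may take their alphabet to be $\{\mathtt C,\mathtt D\}$.

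Let $\mathcal M$ contain disjoint copies of these automata, with initial states $s_j$, and further states $\iota,\iota',e_0,\dots,e_{r-1},\top$. It starts in $\iota$, and accepts only in $\iota$ and $\top$. Add the following transitions, and let all missing ones lead to $\top$:

- from $\iota$, the letter $\mathtt A$ leads to $\iota'$, and $\mathtt B$ to $s_0$;
- from $\iota'$, the letters $\mathtt C,\mathtt D$ lead to $\iota'$, and $\mathtt E$ to $\iota$;
- from an accepting state of $\mathcal A_j$, the letter $\mathtt E$ leads to $e_j$;
- from $e_j$, the letter $\mathtt A$ leads to $s_j$, and $\mathtt B$ to $s_{j+1\bmod r}$.

Suppose that all the $\mathcal A_j$ accept $u$. Then $(\mathtt A u\mathtt E)^N$ is accepted, while replacing any nonempty set of its letters $\mathtt A$ by $\mathtt B$ leads to some $e_j$. So the forcing number of $L(\mathcal M)$ is unbounded.

Conversely, if it is unbounded, then some $x'$ from Lemma 12 has $r+1$ choice letters. As $x'$ avoids $\top$, it is a prefix of a word in $((\mathtt A+\mathtt B)(\mathtt C+\mathtt D)^*\mathtt E)^*$. After each letter $\mathtt A$ or $\mathtt B$, let $J$ be the set of those $j$ for which some variant is in $s_j$. Initially $J$ is empty.

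No variant reaches $\top$, so a variant in $s_j$ is in $e_j$ just before the next such letter. Hence $|J|$ never decreases. After a choice letter, the new $J$ is nonempty and contains both the old $J$ and its cyclic shift. So $|J|$ increases unless it is already $r$.

After the $r$-th choice letter, $J$ thus contains every index. Another choice letter follows, so $x'$ continues with $u\mathtt E$ for some $u\in\{\mathtt C,\mathtt D\}^*$. As no variant reaches $\top$, every $\mathcal A_j$ accepts $u$. ∎

### 6.2 On the role of width

The square in the upper bound of Corollary 9 cannot be improved, and the dependence on width cannot be removed. The last two examples below use far-apart nogoods, a device familiar from separations of sensitivity and block sensitivity (Rubinstein 1995; Ambainis and Sun 2011).

**Proposition 15.** *There are reduced constraints $f$ with the following parameters.*

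1. *For every $m\ge1$: width at most 3, $a(f)\le2m$, and $w(f)=m^2+m$.*
2. *For every $m\ge2$: width at most $2m$, $a(f)\le1$, and $w(f)\ge m$.*
3. *For every large enough $n$: $n$ positions, $a(f)\le1$, and $w(f)>n/20$.*

*Proof.* 1. Take $m$ consecutive groups of positions $z_j,y_{j1},\dots,y_{jm}$. Require that at most one $z_j$ is 1, and that $z_j=1$ implies $y_{j1}=\dots=y_{jm}=1$. This constraint is reduced. A nonempty residual depends only on whether a $z_j=1$ has occurred in the current group, in an earlier one, or not at all.

A solution with $z_j=0$ pins no set containing a $y_{ji}$, so $a(f)\le 2m$. Every $\{z_j\mapsto1,\ y_{ji}\mapsto0\}$ is a nogood. So by Lemma 6 a watch set for the empty assignment contains all positions.

For the other parts, consider assignments $\nu_1,\nu_2,\dots$, each defined on at least two positions, such that any two disagree on at least two positions. Let $f$ consist of the total assignments extending none of them.

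Each non-solution extends exactly one $\nu_j$, and non-solutions at Hamming distance 1 extend the same one. The words with a prescribed value at one position form a connected set, and do not all extend one $\nu_j$. So they include a solution, and $f$ is reduced.

Suppose that a solution $x$ pinned two positions. The three other words agreeing with $x$ elsewhere would all extend one $\nu_j$. This $\nu_j$ would be undefined at both positions, so $x$ would extend it too. Hence $a(f)\le 1$.

2\. Take two positions for each pair $i<j$ from $\{1,\dots,m\}$. Let $\nu_i$ set both to 0, let $\nu_j$ set both to 1, and let the other assignments leave them free. Each position belongs to two of the $m$ nogoods, and a watch set for the empty assignment meets each nogood twice. So $w(f)\ge m$.

Order the pairs by $j$, and then by $i$. At a cut among the pairs with larger element $j$, a residual is determined by which of $\nu_1,\dots,\nu_j$ still agree with the prefix. At most one of $\nu_1,\dots,\nu_{j-1}$ does. So the width is at most $2m$.

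3\. Let $r=\lfloor n/20\rfloor$. For large $n$, greedy selection yields $\binom nr$ words at pairwise distance at least $2r+2$, because $H(1/20)+H(1/10)<1$ for the binary entropy $H$. Associate one such word with each set $W$ of $r$ positions, and erase its values on $W$. Any two resulting assignments disagree on at least two positions. Every set of at most $r$ positions is disjoint from the domain of one of them, so $w(f)>r$. ∎

## 7 Conclusions

**The dichotomy.** Among regular Boolean constraints, and for propagators as in Definition 2, the scheme of one delayed atom with boundedly many watches applies exactly when the forcing number $a_L$ is bounded. In that case redundant rules, one block declaration and pruning by `nonvar` are enough. In the other case no choice of rules, local variables or pruning avoids linearly many delayed atoms.

**The assumptions.** Condition 2 of Definition 2 cannot simply be dropped. The language $0^*+1^*$ falls under case (b). Yet it can be enforced by unifying the variables of equal polarity and watching the two that remain.

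Our watches are restored on backtracking, as in the Prolog solver and unlike in Chaff. This matters too. Read a word as a sequence of pairs, and require that the first pair other than 00, if there is one, is not 11. The forcing number is at most 2. Under the assignment $(00)^j$, however, every watch set contains the next pair. So no bounded set is a watch set for all these assignments at once.

**Open problems.** The worst-case number of watches in case (a) lies between $2^{\Omega(q)}$ and $2^{O(q^2)}$, and we have not closed this gap. We also do not know whether $\kappa_q$ in Theorem 8 can be replaced by a polynomial in $q$; that would close it. Finally, the solver for clauses takes linearly many steps per branch, whereas our general construction takes $O(n\log n)$. Whether the logarithm can always be removed is open.
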